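# Optimal Space Bounds for Sketching and Minimizing Logistic and Hinge Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training set for a linear classifier is often replaced by a short summary from which the loss can be evaluated or minimized up to a factor $1+\varepsilon$. For the logistic and hinge losses, the size of such a summary depends on the dimension $d$, on $\varepsilon$, and on a standard measure $\mu$ of how close the data are to being separable. The known upper and lower bounds differ by polynomial factors. We determine the optimal size up to logarithmic factors, jointly in all three parameters, whenever $d\gtrsim\log(\mu/\varepsilon)$. Evaluating the loss of one predictor takes $\widetilde\Theta(\mu d/\varepsilon^2)$ bits. Evaluating it for all predictors at once takes $\widetilde\Theta(\mu d^2/\varepsilon^2)$ bits, and so does finding a single approximate minimizer in one pass. Consequently, coresets for logistic regression need $\widetilde\Omega(\mu d/\varepsilon^2)$ points, which matches the best known construction. The upper bounds come from a data-independent linear sketch with totally skewed stable entries. We also show that one-pass training of a $\lambda$-regularized support vector machine in high dimension needs $\widetilde\Omega(d/(\lambda\varepsilon))$ bits, so that storing a random sample is optimal.

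**Index Terms.** logistic regression, support vector machine, sketching, coresets, streaming lower bounds.

## I. Introduction

Data reduction replaces a large training set by a summary that still supports the intended learning task. It is needed when examples arrive in a stream that cannot be stored, or when they have to be sent to the machine that does the training. In both cases the basic cost is the number of bits in the summary.

We study this cost for linear classification. Let the rows $a_i$ of $A\in\mathbb R^{n\times d}$ be the feature vectors multiplied by the negated labels. The loss of a predictor $x\in\mathbb R^d$ is

$$L_A(x)=\sum_{i=1}^n \ell(\langle a_i,x\rangle),\qquad \ell(t)=\log(1+e^t)\ \ \text{or}\ \ \ell(t)=(1+t)_+ . \tag{1}$$

Without an assumption on $A$, no short summary preserves (1) up to relative error. Munteanu et al. [1] proved this and introduced the parameter

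$$\mu(A)=\inf\{\mu\ge1:\ \|(Ax)_-\|_1\le\mu\|(Ax)_+\|_1\text{ for all }x\}, \tag{2}$$

which is large when the data are nearly separable.

For logistic regression, the best known summary is a weighted subset of $\widetilde O(\mu d/\varepsilon^2)$ rows [3], which occupies $\widetilde O(\mu d^2/\varepsilon^2)$ bits. The lower bounds of Dexter, Drineas and Khanna [5] are $\widetilde\Omega(d/\varepsilon^2)$ bits for constant $\mu$ and $\widetilde\Omega(\mu d)$ bits for constant $\varepsilon$. They leave open whether $\mu$ and $\varepsilon^{-2}$ must multiply, when the second factor of $d$ is needed, and whether minimizing the loss is cheaper than approximating it everywhere. For regularized support vector machines (SVMs), the space needed for one-pass minimization was only known to lie between $\Omega(\varepsilon^{-1/2})$ and $\widetilde O(d/(\lambda\varepsilon))$ [6].

The main difficulty is to estimate $\|z_+\|_1$ for $z=Ax$. One could use the identity $\|z_+\|_1=\frac12(\|z\|_1+\sum_i z_i)$ and estimate $\|z\|_1$ with Cauchy projections [7]. However, the two terms nearly cancel. The norm must then be estimated to relative error $\varepsilon/\mu$, which takes about $\mu^2/\varepsilon^2$ projections.

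We instead use random multipliers that have a heavy tail on one side only. The law of a projection is still known exactly, up to a shift, and its far right tail is produced by the positive coordinates of $z$. About $\mu/\varepsilon^2$ projections then suffice. The paper makes three contributions.

- We give a linear sketch that evaluates (1) at a given predictor using $\widetilde O(\mu d/\varepsilon^2)$ bits. The two methods above give $\widetilde O(\min\{\mu d^2,\mu^2d\}/\varepsilon^2)$. With $\widetilde O(\mu d/\varepsilon^2)$ rows, our sketch is accurate for all predictors simultaneously (Theorem 1).
- We prove matching lower bounds. The bound $\widetilde\Omega(\mu d^2/\varepsilon^2)$ holds even for one-pass algorithms that only return an approximate minimizer (Theorem 2). It shows that the coreset size in [3] is optimal (Corollary 2).
- We prove that one-pass SVM training in high dimension needs $\widetilde\Omega(d/(\lambda\varepsilon))$ bits, which closes the gap in [6] (Theorem 3).

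### A. Related works

Coresets under condition (2) were introduced in [1]. Their size was reduced to $\widetilde O(\mu^2d/\varepsilon^2)$ for hinge-like losses by Mai, Musco and Rao [2], and to $\widetilde O(\mu d/\varepsilon^2)$ for the logistic loss by Munteanu and Omlor [3]. Woodruff and Yasuda [4] gave streaming constructions and a lower bound linear in $\mu$.

Data-independent sketches for logistic regression were developed in [8], [9]. They give a constant-factor approximation with $\widetilde O(\mu d^{1+c})$ rows for any fixed $c>0$, or a $(1+\varepsilon)$-approximation with size exponential in $1/\varepsilon$. Polynomial size was reached in [10]. These sketches lead to convex optimization problems. Ours has near-optimal size, but we do not claim that it can be minimized efficiently.

The closest lower bounds concern the $\ell_p$ subspace sketch problem. Li, Wang and Woodruff [11] proved a bound of $\widetilde\Omega(d/\varepsilon^2)$ bits by indexing rows and queries by a hypercube and using the Fourier spectrum of the resulting matrix. Our hard instance builds on that idea. Li [12] recently went beyond their construction and obtained a near-optimal lower bound for $\ell_p$ subspace embeddings. We therefore claim no novelty for the lower bound on uniform approximation when $\mu=O(1)$, which is essentially an $\ell_1$ problem. Our contributions on this side are the joint dependence on $\mu$, $d$ and $\varepsilon$, and the bounds for minimization.

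Stable projections were introduced to streaming by Indyk [7]. Totally skewed ones were used for frequency moments by P. Li [13] and for entropy by Clifford and Cosma [14], in both cases on nonnegative vectors. We apply them to signed vectors, where the skewness carries the information and the entropy-like shift is a nuisance parameter.

### B. Outline

Section II collects notation and standard facts. Section III proves the upper and lower bounds for (1). Section IV treats regularized SVMs, and Section V concludes. Three proofs are given in the Appendix.

## II. Preliminaries

**(Notation).** We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, applied entrywise to vectors, and $[m]=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$. The letters $C,c$ denote positive universal constants that may change between occurrences, and $\lesssim$ hides such a constant. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in the problem parameters.

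### A. Standard tools

**Lemma 1.**

(a) (Relative deviations; see [15, Theorem 5.1]). *Let $\pi_m$ be the empirical measure of $m\ge2$ independent draws from $\pi$, and let $\mathcal C$ have VC dimension $O(v)$, where $v\ge1$. With probability at least $0.95$,*

$$\sup_{E\in\mathcal C}\big|\sqrt{\pi_m(E)}-\sqrt{\pi(E)}\big|\le C\sqrt{v\log m/m}.$$

(b) (Majority selection [16]). *Suppose that each of $j$ independent random vectors is within distance $R$ of $g$ with probability at least $2/3$. Without knowing $g$ or $R$, one can select a vector that is within $3R$ of $g$ with probability at least $1-e^{-j/18}$.*

(c) (Embedding $\ell_2$ in $\ell_1$ [17]). *For $0<\varepsilon<1$ there are $\mathrm{poly}(p/\varepsilon)$ vectors $f_j\in\mathbb R^p$ such that $(1+\frac\varepsilon3)\|z\|\le\sum_j|\langle f_j,z\rangle|\le(1+\frac{2\varepsilon}3)\|z\|$ for all $z$.*

Part (a) is usually stated for $|\pi_m-\pi|/\sqrt{\max\{\pi_m,\pi\}}$, which is at least the quantity above. For (b), take the center of the smallest ball that is centered at one of the vectors and contains a majority of them.

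### B. Skewed stable variables

Let $\xi$ be the totally skewed $1$-stable variable with characteristic function

$$\mathbb E e^{\mathrm it\xi}=\exp\big(-\tfrac\pi2|t|-\mathrm it\log|t|\big). \tag{3}$$

**Lemma 2** (see [18, Section 1.2]). *For $t>0$ we have $\mathbb P(|\xi|>t)\le C/t$. Moreover $\mathbb Ee^{-\xi}=1$, and hence $\mathbb P(\xi<-t)\le e^{-t}$.*

For $P,Q\ge0$, $\theta\in\mathbb R$ and an independent copy $\xi'$, define the tail function

$$G_{P,Q,\theta}(t)=\mathbb P(P\xi-Q\xi'+\theta>t).$$

We compare tail functions in the metric $\rho(G,G')=\sup_t|\sqrt{G(t)}-\sqrt{G'(t)}|$.

**Corollary 1.**

(a) *If the $\xi_i$ are independent copies of $\xi$, then $\sum_iz_i\xi_i$ has tail function $G_{P,Q,\theta}$ with $P=\|z_+\|_1$, $Q=\|z_-\|_1$ and some $\theta$. If $z\neq0$, its density is at most $1/\|z\|_1$.*

(b) *Increasing both $P$ and $Q$ by $\Delta$ amounts to adding a constant and an independent Cauchy variable of scale $\pi\Delta$.*

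*Proof.* By (3), the characteristic function of $\sum_iz_i\xi_i$ is

$$\exp\Big(-\tfrac\pi2(P+Q)|t|-\mathrm i(P-Q)t\log|t|-\mathrm it\sum_iz_i\log|z_i|\Big).$$

This gives both distributional identities. Fourier inversion bounds the density by $2/(\pi^2\|z\|_1)$. ∎

## III. Logistic and Hinge Losses under Relative Error

Throughout this section, $\ell$ is either loss in (1), $\mu\ge2$ and $0<\varepsilon<1/2$.

**Assumption 1.** The matrix $A$ has $d$ columns and at most $n$ rows, its entries are integers of magnitude at most $M$, and $\mu(A)\le\mu$.

Integrality only fixes a unit of precision, since rescaling $A$ is the same as rescaling $x$. A *sketch* of size $S$ is a randomized encoding of $A$ into $S$ bits, from which a decoder computes estimates $\widehat L(x)$. We consider three tasks, each required to succeed on every $A$ satisfying Assumption 1.

- (Pointwise sketch). For each $x$, we have $|\widehat L(x)-L_A(x)|\le\varepsilon L_A(x)$ with probability at least $2/3$.
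- (Uniform sketch). With probability at least $2/3$, this inequality holds for all $x$.
- (One-pass minimization). The algorithm reads the rows in an arbitrary order and keeps $S$ bits between rows. With probability at least $2/3$, it returns $\hat x$ with $L_A(\hat x)\le(1+\varepsilon)\inf_xL_A(x)$.

Only the stored bits are charged, and computation is unrestricted. The lower bounds allow a free shared random string. The upper bounds do not use one.

### A. The skewed stable sketch

Let $A$ have $n_A$ rows. Write $\ell(t)=t_++\ell_0(t)$. For both losses, $0\le\ell_0\le1$ and the sets $\{t:\ell_0(t)>s\}$ are intervals. Take $v=1$ for the pointwise task and $v=d$ otherwise, and set

$$m=\big\lceil C_1v\mu\varepsilon^{-2}\log^2(v\mu/\varepsilon)\big\rceil,\qquad \eta=C_2\sqrt{v\log m/m}.$$

Here $C_2\ge1$ is the constant of Lemma 1(a), and $C_1$ is sufficiently large.

Let $\Pi\in\mathbb R^{m\times n_A}$ have entries $\lfloor m\xi_{ji}\rfloor/m$, where the $\xi_{ji}$ are independent copies of $\xi$. The sketch stores $\Pi A$, the sum $\sum_ia_i$, the number $n_A$, and $m$ rows $a_{i_1},\dots,a_{i_m}$ sampled uniformly and independently.

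Given $x$, let $\widehat G(t)$ be the fraction of entries of $\Pi Ax$ that exceed $t$. The decoder chooses any $\widehat P,\widehat Q\ge0$ and $\hat\theta$ such that

$$\widehat P-\widehat Q=\sum_i\langle a_i,x\rangle,\qquad \rho\big(\widehat G,G_{\widehat P,\widehat Q,\hat\theta}\big)\le2\eta. \tag{4}$$

It returns

$$\widehat L(x)=\widehat P+\frac{n_A}{m}\sum_{j=1}^m\ell_0(\langle a_{i_j},x\rangle),$$

or zero if (4) has no solution. The decoder does not need to know $\Pi$.

The next lemma says that $P$ is identified with an error that shrinks with $P$, even though the shift is unknown. Its proof is in Appendix A.

**Lemma 3.** *Let $0<\eta\le c$ and $T=4\log(1/\eta)$. If $P,Q,\Delta\ge0$ and $\rho(G_{P,Q,\theta},G_{P+\Delta,Q+\Delta,\theta'})\le\eta$, then*

$$\Delta\lesssim\eta\sqrt{TP(P+Q)}+\eta^2T(P+Q).$$

**Theorem 1** (Upper bounds). *Under Assumption 1, the sketch can be maintained in one pass using $O(md\log(mnM))$ bits.*

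(a) (Pointwise). *With $v=1$, it is a pointwise sketch of size $\widetilde O(\mu d/\varepsilon^2)$.*

(b) (Uniform). *With $v=d$, it is a uniform sketch of size $\widetilde O(\mu d^2/\varepsilon^2)$. One-pass minimization is possible within the same bound.*

*Proof.* *Step 1. Size and concentration.* By Lemma 2, all $|\xi_{ji}|$ are at most $Cmn$ with probability at least $0.95$. We abort otherwise. The matrix $m\Pi A$ then has integer entries of $O(\log(mnM))$ bits. Each column of $\Pi$ can be discarded after its row of $A$ is processed, and the sampled rows are maintained by reservoir sampling.

The rows of $\Pi A$ are i.i.d., and so are the sampled rows. We apply Lemma 1(a) to each of these two samples, with the sets $\{a:\langle a,x\rangle\in I\}$ for intervals $I$. This class has VC dimension $O(1)$ when $x$ is fixed and $O(d)$ when $x$ varies. We work on the intersection of the three events, which has probability at least $0.85$. Put $z=Ax$, $P=\|z_+\|_1$ and $Q=\|z_-\|_1$.

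*Step 2. The positive part.* Rounding changes $\sum_iz_i\xi_{ji}$ by at most $\|z\|_1/m$. By the density bound in Corollary 1(a), it changes the tail function by at most $1/m\le\eta^2$, and hence its square root by at most $\eta$. So the true parameters $(P,Q,\theta)$ satisfy (4).

The chosen and the true tail functions are therefore within $4\eta$ of each other, and $\widehat P-\widehat Q=P-Q$. We apply Lemma 3, taking the smaller of the two pairs as the base pair. Since $P+Q\le2\mu P$,

$$|\widehat P-P|\lesssim\big(\eta\sqrt{\mu\log m}+\eta^2\mu\log m\big)P.$$

For large $C_1$, this gives $|\widehat P-P|\le\varepsilon L_A(x)/2$.

*Step 3. The bounded part.* Let $\pi(s)$ be the fraction of rows with $\ell_0(z_i)>s$, and let $\pi_m(s)$ be the same fraction in the sample. Then $|\pi_m(s)-\pi(s)|\le2\eta\sqrt{\pi(s)}+\eta^2$. Integrating over $s\in[0,1]$ and using Jensen's inequality, the error in estimating $\sum_i\ell_0(z_i)$ is at most

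$$2\eta\sqrt{n_AL_A(x)}+\eta^2n_A. \tag{5}$$

If at least half of the $z_i$ are at least $-1/2$, then $L_A(x)\ge n_A/5$. Otherwise $Q\ge n_A/4$, and $L_A(x)\ge P\ge n_A/(4\mu)$. In both cases $n_A\le5\mu L_A(x)$, so (5) is at most $\varepsilon L_A(x)/2$.

For minimization, use the uniform sketch with accuracy $\varepsilon/10$ and minimize $\widehat L$ to within a factor $1+\varepsilon/10$. ∎

**Remark 1** (Linearity). For a given number of rows, the stored data are the product of $A$ with a random matrix that has $2m+1$ rows and is independent of $A$. Given access to that matrix, the sketch also supports arbitrary additive updates to the entries of $A$.

### B. A hard instance

Each row of the hard instance has a public *address* and a random *payload*. A query uses the addresses to decide which rows have a positive score. The gradient of the loss in the payload coordinates is then a known linear combination of the payloads, and these combinations can be inverted stably.

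The parameters are a large odd integer $r$, a power of two $D$, and integers $k\ge0$, $p\ge1$ and $B\ge2^k(k+1)^2$. We also allow $B=\infty$. Put

$$N=2^{r-1}D,\qquad d_0=r+D+k.$$

Let $h_j=(h_{jj'})_{j'\in[D]}$ be the rows of a $D\times D$ Hadamard matrix. The $2^kN$ indices are $i=(\beta,\alpha,j)\in\{\pm1\}^k\times\{\pm1\}^{r-1}\times[D]$, and we call $\beta$ the *block* of $i$. Index $i$ has address $b_i=(1,\alpha,h_j,\beta)\in\{\pm1\}^{d_0}$ and an independent uniform payload $c_i\in\{\pm1\}^p$. Define

$$F(u,y)=\frac1N\sum_i\psi\big(\langle b_i,u\rangle+\langle c_i,y\rangle\big),\qquad\psi(t)=t_++t_-/B.$$

A *query* is a tuple $q=(\beta',J,j',s)$ with $\beta'\in\{\pm1\}^k$, $J\subseteq[r-1]$, $j'\in[D]$ and $s\in\{\pm1\}^r$. Its scores are

$$t_{qi}=\sum_{l\in J}s_l\alpha_l+\sum_{l\in[r-1]\setminus J}s_l+s_rh_{jj'}+(r+k)\big(\langle\beta,\beta'\rangle-k\big).$$

Reading off the coefficients gives an integer vector $u_q$ with $t_{qi}=\langle b_i,u_q\rangle$. In block $\beta'$, the scores are odd integers in $[-r,r]$. In every other block,

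$$-2r(k+1)^2\le t_{qi}\le-(r+2k). \tag{6}$$

Let $F_q=F(u_q,0)$, which does not depend on the payloads. Let

$$g_q=\frac1N\sum_iw_{qi}c_i,\qquad w_{qi}=\psi'(t_{qi})\in\{1,-1/B\}.$$

Since no score is close to zero, $F(u_q,\cdot)$ is almost linear over a large region. The following lemma, proved in Appendix B, makes this precise.

**Lemma 4.** *For every query $q$ the following hold.*

(a) *We have $F_q\le3r$, $\|g_q\|_\infty\le2$ and $\mathbb E\|g_q\|^4\le12p^2/N^2$. For all $y$,*

$$0\le F(u_q,y)-F_q-\langle g_q,y\rangle\le\frac2N\sum_i\big(|\langle c_i,y\rangle|-|t_{qi}|\big)_+ .$$

(b) *Let $\tau_0=\min\{N/(2p),\,2r^{-1}\sqrt{N/p}\}$. There is a function $\mathscr R_q\ge0$ of the payloads, with $\mathbb E\mathscr R_q\le4e^{-r^2/64}$, such that*

$$F(u_q,-\tau g_q)\le F_q-\tau\|g_q\|^2+\mathscr R_q\qquad\text{for all }0\le\tau\le\tau_0.$$

Approximate gradients reveal most of the payload bits.

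**Lemma 5.** *Fix a constant $C_0$, and let $r$ be sufficiently large in terms of $C_0$. Suppose that a randomized $S$-bit encoding of the payloads yields estimates $\hat g_q$ such that, for every choice of payloads and every $q$,*

$$\mathbb P(\|\hat g_q-g_q\|\le R_q)\ge2/3.$$

*Here $R_q$ is a function of the payloads with $\mathbb ER_q^2\le C_0p/(r^2N)$. Then*

$$S\gtrsim\frac{2^kNp}{k+r+\log D}.$$

*Proof.* There are $2^{k+2r-1}D$ queries. Take $O(k+r+\log D)$ independent encodings. By Lemma 1(b), they give estimates $\tilde g_q$ that, with probability at least $0.9$, satisfy $\|\tilde g_q-g_q\|\le3R_q$ for all $q$.

Let $s$ be uniform and put $\chi(s)=\prod_ls_l$. Averaging first over $s_r$ gives

$$\mathbb E_s\big[\chi(s)\mathbf 1\{s_1+\dots+s_r>0\}\big]=\tfrac12(-1)^{(r-1)/2}\,\mathbb P(s_1+\dots+s_{r-1}=0).$$

Let $\kappa$ be this number times $1+1/B$. The last probability is at least $1/\sqrt{2r}$, so $\kappa^2\ge1/(8r)$.

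We have $w_{qi}=(1+1/B)\mathbf 1\{t_{qi}>0\}-1/B$. Outside block $\beta'$, this does not depend on $s$. Inside it, $t_{qi}$ is a sum of the $s_l$ with signs whose product is $h_{jj'}\prod_{l\in J}\alpha_l$. Hence

$$\mathbb E_s\big[\chi(s)\,g_{(\beta',J,j',s)}\big]=\frac\kappa N\sum_{\alpha,j}\Big(h_{jj'}\prod_{l\in J}\alpha_l\Big)c_{(\beta',\alpha,j)}. \tag{7}$$

The coefficients in parentheses form an $N\times N$ Hadamard matrix. Substitute $\tilde g_q$ for $g_q$ in (7) and solve for the payloads, calling the solution $\tilde c_i$. Orthogonality and Jensen's inequality give

$$\frac1{2^kNp}\sum_i\|\tilde c_i-c_i\|^2\le\frac{N}{\kappa^2p}\,\operatorname{avg}_q\|\tilde g_q-g_q\|^2 .$$

Taking signs therefore recovers the payload bits with an expected error fraction of at most $0.1+72C_0/r\le1/4$. By Fano's inequality applied to each bit, the encodings together have length $\Omega(2^kNp)$. ∎

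### C. Matching lower bounds

**Theorem 2** (Lower bounds). *Suppose that $\varepsilon\le c$, $d\ge C\log(\mu/\varepsilon)$ and $n,M\ge(\mu d/\varepsilon)^C$.*

(a) (Pointwise). *Every pointwise sketch has size $\widetilde\Omega(\mu d/\varepsilon^2)$.*

(b) (Uniform and minimization). *Every uniform sketch, and every one-pass minimization algorithm, uses $\widetilde\Omega(\mu d^2/\varepsilon^2)$ bits.*

*The hidden factors are polylogarithmic in $\mu d/\varepsilon$.*

*Proof.* Let $B=\lfloor\mu\rfloor$. Take the largest $k$ with $2^k(k+1)^2\le B$, and the largest odd $r$ with

$$r^82^r\le\varepsilon^{-2}. \tag{8}$$

Then $2^k=\widetilde\Omega(\mu)$ and $2^r=\widetilde\Omega(\varepsilon^{-2})$, and $r$ is large because $\varepsilon\le c$. In (a), take $D=1$. In (b), let $D$ be the largest power of two not exceeding $d/4$. Set $p=d-d_0-1\ge d/2$. In each case $2^kNp$ is the claimed bound, so it suffices to verify the hypothesis of Lemma 5.

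Write $x=(x_0,u,y)\in\mathbb R\times\mathbb R^{d_0}\times\mathbb R^p$. Let $K=\mathrm{poly}(\mu d/\varepsilon)$ be a sufficiently large multiple of $BN$. For each $i$, the matrix $A$ contains $B$ copies of the row $\frac K{BN}(0,b_i,c_i)$ and one copy of its negative. Then $\mu(A)\le B$ and $\|(Ax)_+\|_1=KF(u,y)$. The number of rows does not depend on $K$, and $0\le\ell_0\le1$. So we may assume that $0\le L_A(x)/K-F(u,y)\le\varepsilon$.

(a) Let $e_l$ be a coordinate vector of $\mathbb R^p$. Since $|\langle c_i,e_l\rangle|=1\le|t_{qi}|$, Lemma 4(a) gives

$$F(u_q,e_l)=F_q+(g_q)_l\le3r+2.$$

Evaluating the sketch at $(0,u_q,e_l)$ thus estimates $(g_q)_l$ to within $O(\varepsilon r)$. Taking medians over $O(\log p)$ independent sketches makes all $p$ estimates this accurate with probability at least $2/3$. By (8), Lemma 5 applies with $R_q^2=O(p\varepsilon^2r^2)=O(p/(r^2N))$.

(b) For each $q$, we construct a matrix $A_q$ that does not depend on the payloads. We show that a $(1+4\varepsilon)$-approximate minimizer $\hat x$ of $L=L_A+L_{A_q}$ determines a good estimate of $g_q$. Such a point can be obtained by continuing a one-pass algorithm on $A_q$ from its state after $A$. It can also be obtained from a uniform sketch of $A$, by minimizing $\widehat L+L_{A_q}$ to within a factor $1+\varepsilon$.

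*Step 1. The appended rows.* Let $\nu=r\sqrt{p/N}$. Since $D\le p\le8D$, we have $r2^{-r/2}\le\nu\le r$. Note that a pair of rows $\pm a$ has total positive part $|\langle a,x\rangle|$. The matrix $A_q$ has three groups of rows.

1. There are $d_0$ pairs whose positive parts sum to $K2^k\|u-x_0u_q\|_1$.
2. There are pairs whose positive parts sum to $KW(x_0,y)$, where $\nu\|z\|\le W(z)\le(1+\varepsilon)\nu\|z\|$. They are obtained by multiplying the vectors of Lemma 1(c), in dimension $p+1$, by $K\nu$ and rounding to integers.
3. There are $200rK$ copies of $(-1,0,0)$ and $100rK$ copies of $(1,0,0)$. Their total loss is $100rK\omega(x_0)$, where $\omega(t)=2\ell(-t)+\ell(t)$.

Each group satisfies the inequality in (2) with $\mu=2$, and that inequality is preserved under concatenation. The combined matrix therefore satisfies Assumption 1. Define

$$\Phi(x)=F(u,y)+2^k\|u-x_0u_q\|_1+W(x_0,y),\qquad\Psi(x)=\Phi(x)+100r\,\omega(x_0).$$

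The number of rows outside the third group does not depend on $K$, so $0\le L/K-\Psi\le\varepsilon$ for large $K$. Also $\Phi(1,u_q,0)\le5r$ and $\omega(1)\le2$. It follows that

$$\Psi(\hat x)\le\inf\Psi+C\varepsilon r. \tag{9}$$

*Step 2. Fixing the scale.* For both losses, $\omega$ is convex and $2$-Lipschitz, and $\omega(0)\ge\omega(1)+0.13$. Hence $\omega(t)\ge\omega(1)+0.08$ for all $t\le1/40$. If $\hat x_0\le1/40$, then $\Psi(\hat x)\ge\Psi(1,u_q,0)+3r$, which contradicts (9).

We can therefore write $\hat x=\hat x_0(1,\hat u,\hat y)$ with $\hat x_0>1/40$. Compare $\hat x$ with $\hat x_0(1,u_q,y)$, which has the same first coordinate. Since $\Phi$ is positively homogeneous, (9) gives

$$\Phi(1,\hat u,\hat y)\le\Phi(1,u_q,y)+C\varepsilon r\qquad\text{for all }y. \tag{10}$$

The function $F$ is $2^k$-Lipschitz in $u$ for the $\ell_1$ norm. So (10) remains true with $\hat u$ replaced by $u_q$.

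*Step 3. Reading the gradient.* Put $z=(1,\hat y)$ and $\hat g_q=-\nu\hat y/\|z\|$. Abbreviate $g=g_q$.

Suppose first that $\|g\|\le\nu/2$, and let $\zeta=\sqrt{\nu^2-\|g\|^2}$. Then $1/\zeta\le2/\nu=\tau_0$, where the equality holds for large $r$ because $N/p\ge2^{r-4}$. At $y=-g/\zeta$, we have $\langle g,y\rangle+\nu\|(1,y)\|=\zeta$ and $\|(1,y)\|\le2$. Use this $y$ in (10), with Lemma 4(a) on the left and Lemma 4(b) on the right. We obtain

$$\nu\|z\|+\langle g,\hat y\rangle-\zeta\le C\varepsilon r+\mathscr R_q .$$

The vector $(\zeta,-g)$ has norm $\nu$, so the left side equals

$$\frac{\|z\|}{2\nu}\Big\|\frac{\nu z}{\|z\|}-(\zeta,-g)\Big\|^2\ \ge\ \frac{\|\hat g_q-g\|^2}{2\nu}.$$

If instead $\|g\|>\nu/2$, then $\|\hat g_q-g\|\le3\|g\|\le6\|g\|^2/\nu$. In both cases we may take

$$R_q^2=2\nu(C\varepsilon r+\mathscr R_q)+36\|g_q\|^4/\nu^2 .$$

By (8), $\varepsilon r\le\nu/r^4$. For large $r$ we also have $\mathbb E\mathscr R_q\le\nu/r^4$. Together with the moment bound in Lemma 4(a), this gives $\mathbb ER_q^2\lesssim\nu^2/r^4=p/(r^2N)$. Lemma 5 completes the proof. ∎

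An *$\varepsilon$-coreset* of $A$ is a subset of its rows, with nonnegative weights, whose weighted loss is within $\varepsilon L_A(x)$ of $L_A(x)$ for every $x$.

**Corollary 2** (Coreset size). *Under the conditions of Theorem 2, there is a matrix satisfying Assumption 1 for which every $\varepsilon$-coreset has $\widetilde\Omega(\mu d/\varepsilon^2)$ rows.*

*Proof.* Take $n,M=\mathrm{poly}(\mu d/\varepsilon)$, and suppose that every such matrix has a coreset with at most $s$ rows. Evaluating at $x=0$ shows that each weight is at most $2n$. Rounding the weights to multiples of $\varepsilon$ changes the loss by at most $\varepsilon L_A(x)$. This gives a uniform sketch with accuracy $2\varepsilon$ and size $O(sd\log(nM/\varepsilon))$. Now apply Theorem 2(b). ∎

**Remark 2** (The second factor of $d$). A minimizer is sensitive to the norm of $g_q$, while a coordinate evaluation sees only one entry. The norm is larger by a factor of about $\sqrt d$, which lets each block hold about $d$ times as many rows. Theorems 1 and 2 show that this difference is real. Storing a coreset is optimal for training in one pass, but it wastes a factor of about $d$ when only a few predictors, chosen independently of the sketch, need to be evaluated.

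## IV. Regularized Support Vector Machines

The same instance applies to a problem with additive error and no condition on $\mu(A)$. Following [6], consider

$$\mathcal J(x)=\frac\lambda2\|x\|^2+\frac1n\sum_{i=1}^n\big(1+\langle a_i,x\rangle\big)_+,\qquad\|a_i\|\le1. \tag{11}$$

The goal is to return $\hat x$ with $\mathcal J(\hat x)\le\min\mathcal J+\varepsilon$, with probability at least $2/3$, after one pass over the rows in an arbitrary order.

**Assumption 2.** With $\Lambda=\log(1/(\lambda\varepsilon))$, we have $\lambda\le1/96$, $\varepsilon\le\min\{c,c\Lambda^{-8}\}$ and $d\ge C\max\{\Lambda,\varepsilon/\lambda\}$.

**Theorem 3** (One-pass SVM). *Under Assumption 2, every such algorithm uses*

$$\Omega\Big(\frac d{\lambda\varepsilon\Lambda^{11}}\Big)$$

*bits. This holds even when the input entries have $O(\log(d/(\lambda\varepsilon)))$ bits.*

The proof is in Appendix C. The regularizer takes over the role of the norm $W$ in Theorem 2. The additional work is to fix the address coordinates using only rows of norm at most one.

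**Remark 3** (Optimality of sampling). Stochastic gradient descent solves (11) from $\widetilde O(1/(\lambda\varepsilon))$ sampled rows [19], and storing them takes $\widetilde O(d/(\lambda\varepsilon))$ bits [6]. Theorem 3 is therefore tight up to logarithmic factors. Some lower bound on $d$ is necessary, since [6] gives polynomially better algorithms for $d=1,2$.

**Remark 4** (Intercept). The objective in [6] also has a regularized intercept. To obtain the same lower bound there, pair every example with a copy whose features and label are both negated. The objective is then convex and even in the intercept, so setting the intercept to zero does not increase it.

## V. Conclusions

For $d\gtrsim\log(\mu/\varepsilon)$, we determined up to logarithmic factors the space needed to approximate the logistic and hinge losses. It is $\mu d/\varepsilon^2$ for pointwise evaluation, and $\mu d^2/\varepsilon^2$ for uniform evaluation or one-pass minimization. This also settles the coreset size for logistic regression. The same hard instance shows that sampling is optimal for one-pass SVM training in high dimension.

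Three questions remain open. The first is whether a data-independent linear sketch of the optimal size can be minimized in polynomial time. The second is to find the exact logarithmic factors. The third is the space complexity of (11) when $\lambda$ is much smaller than $\varepsilon/d$.

## Appendix

### A. The proof of Lemma 3

If $P+Q=0$, the first law is a point mass. For $\Delta>0$, the second law is continuous, so the two tail functions are at uniform distance at least $1/2$. Hence $\Delta=0$.

Otherwise, shift and rescale so that $P+Q=1$ and the first law is that of $Z=P\xi-Q\xi'$. By Corollary 1(b), the second law is that of

$$Z'=Z+b+\delta Y,\qquad\delta=\pi\Delta,$$

where $b\in\mathbb R$ and $Y$ is an independent standard Cauchy variable. The tail functions $G$ and $G'$ of $Z$ and $Z'$ satisfy

$$|G(t)-G'(t)|\le\min\big\{2\eta,\ 2\eta\sqrt{G(t)}+\eta^2\big\}. \tag{12}$$

By Lemma 2, $\mathbb P(|Z|>t)\le C/t$, and

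$$G(T)\le\mathbb P(P\xi>T/2)+\mathbb P(\xi'<-T/2)\le CP/T+\eta^2. \tag{13}$$

*Step 1. The shift and the added noise are $O(\eta)$.* Choose a universal constant $a$ such that $\mathbb E\min\{|Z|/a,1\}\le1/16$. Put $w=b+\mathrm i\delta$ and $f(t)=1/(t+\mathrm ia)$. Since $f$ is bounded and analytic in the upper half-plane, the Poisson formula gives $\mathbb Ef(Z')=\mathbb Ef(Z+w)$. Integration by parts and (12) give

$$|\mathbb Ef(Z+w)-\mathbb Ef(Z)|\le2\eta\int_{\mathbb R}|f'|=2\pi\eta/a. \tag{14}$$

For $\operatorname{Im}\zeta\ge a$, let $E(\zeta)=\mathbb E(Z+\zeta)^{-1}-\zeta^{-1}$. We have

$$|(Z+\zeta)^{-1}-\zeta^{-1}|\le(2/a)\min\{|Z|/a,1\},$$

and the difference of the squares is at most $2/a$ times this. Thus $|E|\le1/(8a)$ and $|E'|\le1/(4a^2)$, so

$$|E(\mathrm ia+w)-E(\mathrm ia)|\le\frac1{4a}\min\{1,|w|/a\}.$$

On the other hand,

$$\Big|\frac1{\mathrm ia+w}-\frac1{\mathrm ia}\Big|\ge\frac{|w|}{a(a+|w|)}\ge\frac1{2a}\min\{1,|w|/a\}.$$

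Comparing with (14) gives $\min\{1,|w|/a\}\le8\pi\eta$. As $\eta$ is small, $|b|+\delta\lesssim\eta$.

*Step 2. Testing the right tail.* Fix a nondecreasing $C^2$ function $\phi_0$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Put $\phi(t)=\phi_0(t/T)$. By (12),

$$|\mathbb E\phi(Z')-\mathbb E\phi(Z)|\le2\eta\sqrt{G(T)}+\eta^2. \tag{15}$$

Both $\phi(Z)$ and $\phi(Z+b)$ vanish when $Z\le T$. Hence

$$|\mathbb E\phi(Z+b)-\mathbb E\phi(Z)|\lesssim|b|G(T)/T\lesssim\eta\sqrt{G(T)}. \tag{16}$$

Let $V(t)=\mathbb E\phi(t+\delta Y)-\phi(t)$. By the symmetry of $Y$ and Taylor's theorem,

$$|V(t)|\lesssim\mathbb E\min\{\delta^2Y^2/T^2,1\}\lesssim\delta/T\qquad\text{for all }t.$$

For $|t|\le2T$, we have $V(t)\ge\mathbb P(\delta Y\ge5T)\gtrsim\delta/T$. Moreover $\mathbb P(|Z+b|>2T)\le C/T$, and $T$ is large. It follows that

$$\mathbb E\phi(Z')-\mathbb E\phi(Z+b)=\mathbb EV(Z+b)\gtrsim\delta/T.$$

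Combining this with (13), (15) and (16) gives $\delta\lesssim\eta\sqrt{TP}+\eta^2T$. Undoing the rescaling proves the lemma. ∎

### B. The proof of Lemma 4

(a) Block $\beta'$ contributes at most $r$ to $F_q$. By (6), the other blocks contribute at most $2^k\cdot2r(k+1)^2/B\le2r$.

At most $N$ of the weights $w_{qi}$ equal $1$, and the others equal $-1/B$. Hence

$$\sum_iw_{qi}^2\le\sum_i|w_{qi}|\le2N. \tag{17}$$

Each coordinate of $g_q$ is thus a Rademacher sum with magnitude at most $2$ and variance at most $2/N$. Its fourth moment is at most $12/N^2$, and Cauchy–Schwarz gives the bound on $\mathbb E\|g_q\|^4$. The last claim follows from

$$0\le\psi(t+s)-\psi(t)-\psi'(t)s\le2(|s|-|t|)_+\qquad(t\ne0).$$

(b) Put $X_i=\tau_0\langle c_i,g_q\rangle$ and $\mathscr R_q=\frac2N\sum_i(|X_i|-|t_{qi}|)_+$. The stated inequality follows from (a). To bound the expectation, write

$$X_i=\frac{\tau_0p\,w_{qi}}N+\frac{\tau_0}N\sum_{i'\ne i}w_{qi'}\langle c_i,c_{i'}\rangle .$$

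The first term has magnitude at most $1/2$. Conditionally on $c_i$, the second is a Rademacher sum, and by (17) its variance is at most $2\tau_0^2p/N\le8/r^2$. For $t\ge1$ and large $r$, Hoeffding's inequality gives

$$\mathbb E(|X_i|-t)_+\le\int_{t/2}^\infty2e^{-s^2r^2/16}\,ds\le e^{-t^2r^2/64}.$$

Each of the $N$ indices in block $\beta'$ thus contributes at most $e^{-r^2/64}$. By (6), every other index has $|t_{qi}|\ge1+2k$ and contributes at most $2^{-k}e^{-r^2/64}$. Summing gives $\mathbb E\mathscr R_q\le4e^{-r^2/64}$. ∎

### C. The proof of Theorem 3

Use the instance of Section III-B with $k=0$, $D=1$ and $B=\infty$. Let $r$ be the largest odd integer with $r^{10}2^r\le1/(\lambda\varepsilon)$. Then $d_0=r+1$, $N=2^{r-1}$ and $\|u_q\|\le r$. By Assumption 2, $r$ is large, $r^4\sqrt\varepsilon\le1$, and $p=d-d_0-1\ge\max\{d/2,\varepsilon/\lambda\}$. Put

$$\delta=r^{-2}\min\{1,\sqrt{\varepsilon/\lambda}\},\qquad\sigma=r\sqrt{\lambda\varepsilon N}\le1/2,\qquad\bar b_i=\frac{b_i}{2\sqrt{d_0}} .$$

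*Step 1. The stream.* The stream begins with the $N$ rows $(-\frac12,\bar b_i,\sigma c_i/\sqrt p)$. The state of the algorithm at this point is our encoding of the payloads. For a query $q$, append the $2N$ rows

$$\big(-\tfrac12(1\pm\delta t_{qi}),\ \pm\bar b_i,\ 0\big),$$

followed by $6N$ copies of $(-\frac12,0,0)$ and $3N$ copies of $(\frac12,0,0)$. There are $12N$ rows in total, each of norm at most one.

Round all entries toward zero to multiples of a power of two between $\frac\varepsilon8\sqrt{\lambda/d}$ and $\frac\varepsilon4\sqrt{\lambda/d}$. This changes $\mathcal J$ by at most $\varepsilon/2$ on the ball of radius $2/\sqrt\lambda$, which contains the $\varepsilon$-minimizers of both objectives. So it suffices to analyze a $2\varepsilon$-minimizer $\hat x=(\hat x_0,\hat u,\hat y)$ of the unrounded objective.

*Step 2. Eliminating $x_0$ and $u$.* Write $\gamma=1-x_0/2$ and $\Delta_i=\langle\bar b_i,u\rangle-\delta t_{qi}$. We bound the three groups of rows from below.

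- The $i$th initial row has loss at least $(\delta t_{qi}+\sigma\langle c_i,y\rangle/\sqrt p)_+-|\gamma|-|\Delta_i|$.
- The $i$th appended pair has losses $(\gamma\pm(\Delta_i+\delta t_{qi}\gamma))_+$. Their sum is at least $|\Delta_i|-\frac32|\gamma|$, since $\delta|t_{qi}|\le1/2$.
- The last $9N$ rows have total loss $3N(2\gamma_++(2-\gamma)_+)\ge3N(2+|\gamma|)$.

Also $\frac\lambda2x_0^2\ge2\lambda-4\lambda|\gamma|$. After dividing the losses by $12N$, the total coefficient of $|\gamma|$ is $\frac1{24}-4\lambda\ge0$. Therefore

$$\mathcal J(x)\ge\tfrac12+2\lambda+U(y),\qquad U(y)=\frac\delta{12}F\Big(u_q,\frac{\sigma y}{\delta\sqrt p}\Big)+\frac\lambda2\|y\|^2 .$$

At $x_0=2$ and $u=2\sqrt{d_0}\,\delta u_q$, equality holds up to the term $\frac\lambda2\|u\|^2\le2\lambda(r+1)r^2\delta^2\le\varepsilon$. Thus $U(\hat y)\le\inf U+3\varepsilon$.

*Step 3. Reading the gradient.* Let $a=\sigma/(12\sqrt p)$. By Lemma 4(a),

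$$U(y)\ge\frac{\delta F_q}{12}+a\langle g_q,y\rangle+\frac\lambda2\|y\|^2 . \tag{18}$$

The right side is minimized at $y^\circ=-ag_q/\lambda$. At this point, the second argument of $F$ is $-\tau g_q$ with

$$\tau=\frac{r^2\varepsilon N}{12\delta p}.$$

We check that $\tau\le\tau_0$. First, $\delta\ge r^{-2}\sqrt\varepsilon\ge r^2\varepsilon$, so $\tau\le N/(2p)$. Second, $p\ge\varepsilon/\lambda$ gives $\delta\sqrt p\ge r^{-2}\sqrt{\varepsilon/\lambda}$, so

$$\tau\le r^4\sqrt{\lambda\varepsilon N}\,\sqrt{N/p}\le r^{-1}\sqrt{N/p}.$$

By Lemma 4(b), inequality (18) is therefore tight at $y^\circ$ up to $\mathscr R_q$. It follows that $\frac\lambda2\|\hat y-y^\circ\|^2\le3\varepsilon+\mathscr R_q$. The estimate $\hat g_q=-\lambda\hat y/a$ satisfies

$$\|\hat g_q-g_q\|^2\le\frac{288\,p}{r^2N}\Big(3+\frac{\mathscr R_q}\varepsilon\Big).$$

The maximality of $r$ gives $\varepsilon\ge(r+2)^{-10}2^{-r-2}$, which exceeds $\mathbb E\mathscr R_q$ for large $r$. Lemma 5 now yields

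$$S\gtrsim\frac{Np}r\gtrsim\frac d{\lambda\varepsilon\Lambda^{11}}. \qquad ∎$$

## References

[1] A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff, "On coresets for logistic regression," NeurIPS, 2018.

[2] T. Mai, C. Musco, and A. B. Rao, "Coresets for classification – simplified and strengthened," NeurIPS, 2021.

[3] A. Munteanu and S. Omlor, "Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation," ICML, 2024.

[4] D. P. Woodruff and T. Yasuda, "Online Lewis weight sampling," SODA, 2023.

[5] G. Dexter, P. Drineas, and R. Khanna, "The space complexity of approximating logistic loss," NeurIPS, 2024.

[6] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff, "Streaming complexity of SVMs," APPROX/RANDOM, 2020.

[7] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, 2006.

[8] A. Munteanu, S. Omlor, and D. P. Woodruff, "Oblivious sketching for logistic regression," ICML, 2021.

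[9] A. Munteanu, S. Omlor, and D. P. Woodruff, "Almost linear constant-factor sketching for $\ell_1$ and logistic regression," ICLR, 2023.

[10] A. Munteanu and S. Omlor, "Turnstile $\ell_p$ leverage score sampling with applications," ICML, 2024.

[11] Y. Li, R. Wang, and D. P. Woodruff, "Tight bounds for the subspace sketch problem with applications," *SIAM J. Comput.*, 2021.

[12] Y. Li, "A near-optimal lower bound for $\ell_p$-subspace embeddings," arXiv:2608.14201, 2026.

[13] P. Li, "Compressed counting," SODA, 2009.

[14] P. Clifford and I. Cosma, "A simple sketching algorithm for entropy estimation over streaming data," AISTATS, 2013.

[15] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probab. Stat.*, 2005.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

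[17] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, 1977.

[18] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[19] S. Shalev-Shwartz, Y. Singer, N. Srebro, and A. Cotter, "Pegasos: Primal estimated sub-gradient solver for SVM," *Math. Program.*, 2011.
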